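# Smoothness and stability of interpolation by periodic neural networks with scattered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interpolation by feed-forward neural networks (FNNs) $\sum_{j=1}^n c_j\phi(x-x_j)$, where $\phi$ is even, continuous and $2\pi$-periodic with positive Fourier coefficients. Suppose only that these coefficients are $O(|l|^{-2m})$. For large $m$ and every $\rho\ge2$, we prove that the worst-case Lebesgue constant on arbitrarily fine data of mesh ratio at most $\rho$ is at least $\rho^{cm}$, with an absolute constant $c>0$. Periodic splines show that this is sharp up to the value of $c$. We also prove that no such $\phi$ gives a Jackson-type estimate for the interpolant on all quasi-uniform data. In contrast, we construct an entire activation function and, for every large $n$, a set of $n$ sites on which such an estimate does hold.

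**Keywords:** Neural networks; Scattered data; Reproducing kernel; Lebesgue constant; Trigonometric polynomials

## 1. Introduction

The approximation theory of FNNs asks which functions a family of networks can approximate, and how many neurons a given accuracy requires. When the target is known only at scattered sites $X=\{x_j\}_{j=1}^n$, it is natural to use networks

$$g(x)=\sum_{j=1}^n c_j\phi(x-x_j). \tag{1}$$

Lin, Guo, Cao and Xu [9] studied (1) for even, continuous, $2\pi$-periodic activation functions with positive Fourier coefficients. We call such functions *admissible*. For continuous $f$ they stated a Jackson-type estimate, which has the form

$$\|f-g\|\le C E_{\theta n}(f)+\varepsilon_n\|f\|. \tag{2}$$

Here $\|\cdot\|$ is the uniform norm, and $E_t(f)$ is the best approximation error by trigonometric polynomials of degree at most $t$. In [9], $\theta=1/2$, and $\varepsilon_n$ is a multiple of $\omega(\phi,\Delta)^{1/2}$, where $\omega$ is the modulus of continuity and $\Delta$ is the largest gap of $X$.

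The network used in [9] requires $f$ on the whole circle, whereas the interpolating network $I_Xf$ needs only the data. The authors observed that their estimate in the reproducing kernel norm passes to $I_Xf$. This leads to the question of whether (2) can be improved in the same way. The answer depends on the Lebesgue constant $\Lambda(X)=\|I_X\|$.

Upper bounds for Lebesgue constants on quasi-uniform data are known for kernels of finite smoothness. De Marchi and Schaback [4] obtained $O(\sqrt n)$, and Hangelbroek, Narcowich and Ward [8] proved boundedness for Sobolev kernels on compact manifolds. Ehring, Vogel and Haasdonk [6] treated intervals, and conjectured unboundedness for the Gaussian.

The lower bounds that we know use the explicit form of the kernel; see Richards [13] for splines, and Riemenschneider and Sivakumar [14] and Platte and Driscoll [11] for Gaussians. Two general trade-offs between accuracy and stability are also known. That of Schaback [15] concerns the eigenvalues of the interpolation matrix, and that of Platte, Trefethen and Kuijlaars [12] concerns equispaced data on an interval. Neither gives a lower bound for $\Lambda(X)$ in the present setting.

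In this paper we prove lower bounds that hold for every admissible $\phi$ with Fourier coefficients $O(|l|^{-2m})$, however irregular these coefficients are. For each fixed mesh ratio $\rho>1$, the worst-case Lebesgue constant on fine data is exponentially large in $m$. For $\rho\ge2$ and large $m$, the least possible value of its logarithm has exact order $m\log\rho$. For fixed $m\ge2$, its least possible order of growth as $\rho\to\infty$ is $\rho^{m-1}$. These results are proved in Sections 2 and 3. They give a converse to [8] on the circle: bounded Lebesgue constants on quasi-uniform data force finite smoothness.

Section 4 answers the question above. No admissible $\phi$ makes $I_Xf$ satisfy (2), with $\theta>0$ and $\varepsilon_n\to0$, on all data of a given mesh ratio $\rho>1$. However, for every $\theta<1/2$ and every prescribed positive sequence $\varepsilon_n$, there is an entire admissible $\phi$ for which $I_Xf$ satisfies (2) on one suitable set of each large cardinality. Thus Faber's divergence theorem [7] does not extend to all entire activation functions.

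## 2. Lower bounds for interpolation by FNNs

Let $e_l(x)=e^{ilx}$, and write an admissible function as

$$\phi=\sum_{l\in\mathbb Z}\lambda_le_l,\qquad \lambda_l=\lambda_{-l}>0,\qquad \sum_l\lambda_l<\infty .$$

Functions may be complex-valued. We put

$$\|f\|_2^2=\sum_l|\hat f(l)|^2,\qquad \|f\|_\phi^2=\sum_l\frac{|\hat f(l)|^2}{\lambda_l},\qquad \|f\|_X=\max_{x\in X}|f(x)|.$$

The norm $\|\cdot\|_\phi$ defines the Hilbert space with reproducing kernel $\phi(x-y)$. In this space $I_X$ is the orthogonal projection onto the networks (1). Hence

$$\|I_Xf\|_\phi\le\|f\|_\phi,\qquad \|I_Xf\|\le\Lambda(X)\|f\|_X. \tag{3}$$

The *mesh ratio* of a finite subset $X$ of the circle is its largest gap $\Delta(X)$ divided by its smallest gap. We write $G_n=\{2\pi j/n:0\le j<n\}$ and define

$$L(\phi,\rho)=\lim_{\delta\to0}\ \sup\{\Lambda(X):\ \Delta(X)\le\delta,\ X\text{ has mesh ratio at most }\rho\}.$$

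This quantity is nondecreasing in $\rho$ and at least $1$.

To cope with irregular coefficients we use the device of Pólya peaks. An integer $k\ge1$ is an *$m$-peak* if

$$\lambda_l\le2\lambda_k(k/|l|)^{2m}\qquad(|l|\ge k).$$

If $\lambda_l=O(|l|^{-2m})$, there are arbitrarily large $m$-peaks: choose $k\ge N$ with $k^{2m}\lambda_k\ge\frac12\sup_{l\ge N}l^{2m}\lambda_l$.

Multiplying $\phi$ by a positive constant does not change $I_X$. In Lemmas 1–3 we therefore assume that $m\ge2$, that $k$ is an $m$-peak, and that $\lambda_k=1$. For $M\ge k$, $0\le j\le m-1$ and any residue class $a+p\mathbb Z$, we then have

$$\sum_{l\in a+p\mathbb Z,\ |l|\ge M}\lambda_l\Big(\frac{|l|}M\Big)^{2j}\le4\Big(\frac kM\Big)^{2m}\Big(1+\frac Mp\Big), \tag{4}$$

because $\sum_{s\ge0}M^2/(M+sp)^2\le1+M/p$.

The first lemma is the key step. It shows that, if interpolation is stable, one large Fourier coefficient forces large coefficients in every residue class modulo $2k$.

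**Lemma 1.** *There is an absolute constant $c_0\in(0,1/3]$ with the following property. Let $L\ge1$ and $0<\eta\le c_0/L$. Suppose that $\Lambda(X)\le L$ whenever all gaps of $X$ lie in $[(1-\eta)\pi/k,(1+\eta)\pi/k]$. Then*

$$\sum_{l\in b+2k\mathbb Z}\lambda_l\ge\frac{\eta^2}8\qquad\text{for every }b\in\mathbb Z. \tag{5}$$

**Proof.** For $0\le j<2k$ put

$$x_j=\frac{\pi j}k,\qquad y_j=x_j+\frac1k\arcsin\big((-1)^j\eta\cos bx_j\big).$$

Then $|y_j-x_j|\le\pi\eta/(2k)$, so the hypothesis applies to $X=\{y_j\}$. The function $f(x)=\sin kx$ satisfies $f(y_j)=\eta\cos bx_j$ and $\|f\|_\phi^2=1/2$. By (3), the function $u=I_Xf$ satisfies $\|u\|\le c_0$ and $\|u\|_\phi^2\le1/2$.

Since $l^4\lambda_l\le2k^4$ for $|l|\ge k$, we obtain

$$\|u''\|_2^2\le k^4\|u\|_2^2+2k^4\|u\|_\phi^2\le2k^4,\qquad \|u'\|_2^2\le\|u\|_2\|u''\|_2\le\sqrt2\,c_0k^2.$$

Let $J_j$ be the interval of length $\pi/k$ centred at $x_j$. Summing the inequalities

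$$\max_{J_j}|u'|^2\le\frac k\pi\int_{J_j}|u'|^2+2\int_{J_j}|u'u''|$$

gives, with an absolute constant $C$,

$$\frac1{2k}\sum_j|u(x_j)-u(y_j)|^2\le\Big(\frac{\pi\eta}{2k}\Big)^2\Big(\|u'\|_2^2+\frac{2\pi}k\|u'\|_2\|u''\|_2\Big)\le C\sqrt{c_0}\,\eta^2.$$

Fix $c_0$ so that the right side is at most $\eta^2/16$. The mean of $u(y_j)e^{-ibx_j}=\eta\cos(bx_j)e^{-ibx_j}$ over $j$ is $\eta/2$ or $\eta$. Consequently

$$\frac\eta4\le\Big|\frac1{2k}\sum_ju(x_j)e^{-ibx_j}\Big|=\Big|\sum_{l\in b+2k\mathbb Z}\hat u(l)\Big|\le\|u\|_\phi\Big(\sum_{l\in b+2k\mathbb Z}\lambda_l\Big)^{1/2}.$$

This proves (5). □

Next we bound the oscillation that an interpolant can have on a run of closely spaced sites. Let $D_qf(x)=\frac12\big(f(x+q)-f(x)\big)$.

**Lemma 2.** *Let $X$ be invariant under rotation by $2\pi/p$ and contain $x,x+q,\dots,x+jq$, where $1\le j\le m-1$. Let $f$ be a trigonometric polynomial with spectrum in one residue class modulo $p$. If $\max\{k,p\}\le M\le\pi/q$, then*

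$$|D_q^jf(x)|\le3\sqrt{\frac Mp}\,\sin^j\Big(\frac{Mq}2\Big)\Big[\Lambda(X)\|f\|_X+\Big(\frac kM\Big)^m\|f\|_\phi\Big].$$

**Proof.** The operator $I_X$ commutes with the rotation, so $u=I_Xf$ has its spectrum in the same class as $f$. Moreover,

$$|D_q^jf(x)|=|D_q^ju(x)|\le\sum_l|\hat u(l)|\,|\sin(lq/2)|^j.$$

The class has at most $3M/p$ members with $|l|\le M$. They contribute at most $\sqrt{3M/p}\,\sin^j(Mq/2)\|u\|_2$.

For $|l|>M$ we have $|\sin(lq/2)|\le(|l|/M)\sin(Mq/2)$. By the Cauchy–Schwarz inequality and (4), these terms contribute at most $\sqrt{8M/p}\,\sin^j(Mq/2)(k/M)^m\|u\|_\phi$. The lemma now follows from (3). □

The third lemma produces test functions from (5). Its proof uses the usual Vandermonde estimate from Turán's power sum method.

**Lemma 3.** *Suppose that (5) holds with $0<\eta\le1$. Let $2\le t\le k$, $p=\lfloor2k/t\rfloor$ and $K=(96/\eta^2)^{1/(2m-1)}$. There is a $t$-dimensional space $W$ of trigonometric polynomials, all with spectrum in one residue class modulo $p$, such that for $0<q\le\pi/(2Kk)$,*

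$$\|f\|_\phi\le\frac{\sqrt{32K}}{\eta\,(t-1)!}\Big(\frac{2\pi}{pq}\Big)^{t-1}\max_{0\le s<t}|f(sq)|\qquad(f\in W).$$

**Proof.** By (4), the terms with $|l|>Kk$ contribute at most $6K^{1-2m}=\eta^2/16$ to (5). At most $2K$ terms remain. Thus each class modulo $2k$ contains an $l$ with $|l|\le Kk$ and $\lambda_l\ge\eta^2/(32K)$. Among these $2k$ frequencies there are $l_1<\dots<l_t$ that are congruent modulo $p$. Let $W$ be the span of $e_{l_1},\dots,e_{l_t}$.

Let $f=\sum_\nu c_\nu e_{l_\nu}$ satisfy $|f(sq)|\le1$ for $0\le s<t$, and put $z_\nu=e^{il_\nu q}$. Write $\prod_{\mu\ne\nu}(z-z_\mu)=\sum_sa_sz^s$. Then $\sum_s|a_s|\le2^{t-1}$ and

$$c_\nu\prod_{\mu\ne\nu}(z_\nu-z_\mu)=\sum_sa_sf(sq).$$

Since $(l_t-l_1)q\le\pi$, we have $|z_\nu-z_\mu|\ge\frac2\pi pq|\nu-\mu|$. Therefore

$$\sum_\nu|c_\nu|\le\Big(\frac\pi{pq}\Big)^{t-1}\sum_{\nu=1}^t\frac1{(\nu-1)!(t-\nu)!}=\frac1{(t-1)!}\Big(\frac{2\pi}{pq}\Big)^{t-1}.$$

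Finally, $\|f\|_\phi\le\eta^{-1}\sqrt{32K}\sum_\nu|c_\nu|$. □

We first treat small mesh ratios.

**Proposition 1.** *For $1<\rho\le2$ there are $c_\rho>0$ and $m_\rho$ with the following property. If $m\ge m_\rho$ and an admissible $\phi$ has an $m$-peak $k\ge k_0(m,\rho)$, then some set $X$ of mesh ratio at most $\rho$, with all gaps in $[2/k,2\pi/k]$, satisfies $\Lambda(X)\ge e^{c_\rho m}$.*

**Proof.** Normalize $\lambda_k=1$, and let $L$ be an upper bound for $\Lambda$ on the sets described. Put

$$\kappa=\frac{1+\rho}2,\qquad\gamma=\kappa^{1/4},\qquad\eta_0=\min\Big\{c_0,\frac{\rho-1}{\rho+1}\Big\},\qquad\eta=\frac{\eta_0}L.$$

Lemma 1 gives (5).

If $|b|\le k/\gamma$, every other member of $b+2k\mathbb Z$ has absolute value at least $\gamma_1k$, where $\gamma_1=2-1/\gamma>1$. By (4), these members contribute at most $8\gamma_1^{-2m}$ to (5). Hence either $L\ge\eta_0\gamma_1^m/12$, which is a bound of the required kind, or

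$$\lambda_b\ge\eta^2/16\qquad(|b|\le k/\gamma). \tag{6}$$

Assume (6), and set

$$j=\Big\lfloor\frac{m\log\gamma}{\log34}\Big\rfloor,\qquad p=\Big\lfloor\frac k{\gamma j}\Big\rfloor,\qquad q=\frac\pi{j\kappa p}.$$

For large $m$ we have $1\le j\le m-1$, and for large $k$ we have $p\ge k/(\gamma^2j)$. Let $X$ be the $2\pi/p$-periodic set whose gaps in one period, starting at $0$, are $j$ gaps of length $q$ followed by $j$ gaps of length $\rho q$. All these gaps lie in $[2/k,2\pi/k]$.

Choose $f$ in the span of $\{e_{sp}:-j<s\le j\}$ with $f(sq)=(-1)^s$ for $0\le s\le j$, and with $f=0$ at the other sites of the period. This is polynomial interpolation at $2j$ points of the unit circle, in the variable $z=e^{ipx}$. The $s$th successor of any of these points lies at distance at least $\frac2\pi pq\min\{s,2j-s\}$ from it. So each fundamental polynomial is bounded on the circle by

$$\frac{2^{2j-1}}{(2/(j\kappa))^{2j-1}\,j!\,(j-1)!}\le(e\kappa)^{2j}\le17^j.$$

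Thus $\|f\|\le34^j\le\gamma^m$, and (6) gives $\|f\|_\phi\le4\gamma^mL/\eta_0$. Also $\|f\|_X=|D_q^jf(0)|=1$.

Apply Lemma 2 with $M=\gamma k$. Since $M/p\le\gamma^3j\le2j$ and $Mq\le\pi/\gamma$, we get

$$1\le3\sqrt{2j}\,\sin^j\Big(\frac\pi{2\gamma}\Big)\Big(1+\frac4{\eta_0}\Big)L.$$

As $\sin(\pi/(2\gamma))<1$, the number $L$ is exponentially large in $m$ in this case too. □

We can now prove the main lower bound.

**Theorem 1.** *Let $m$ be a positive integer, and let $\phi$ be admissible with $\lambda_l=O(|l|^{-2m})$.*

*(i) For every $\rho>1$ there are $c_\rho>0$ and $m_\rho$, depending only on $\rho$, such that $L(\phi,\rho)\ge e^{c_\rho m}$ if $m\ge m_\rho$.*

*(ii) There are absolute constants $c>0$ and $m_0$ such that $L(\phi,\rho)\ge\rho^{cm}$ if $m\ge m_0$ and $\rho\ge2$.*

*(iii) If $m\ge2$, then $\liminf_{\rho\to\infty}\rho^{1-m}L(\phi,\rho)>0$.*

**Proof.** Part (i) follows from Proposition 1, the existence of arbitrarily large peaks, and monotonicity in $\rho$. Below, $k$ is a sufficiently large $m$-peak and $\lambda_k=1$. The gaps of the sets that we construct tend to zero as $k\to\infty$. Note also that $k/t\le p\le k$ in Lemma 3.

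(ii) By (i) with $\rho=2$, it suffices to treat $\rho\ge\rho_1$, where $\rho_1$ is a large absolute constant. Let $m\ge20$, and suppose that $L(\phi,\rho)<L<\rho^{m/80}$. Then (5) holds with $\eta=c_0/L$. Apply Lemma 3 with

$$j=\lfloor m/10\rfloor\ge2,\qquad t=2j+1.$$

If $\rho_1$ is large, then $K\le\sqrt\rho$.

Let $X$ be $2\pi/p$-periodic, with $2j$ gaps of length $q$ starting at $0$, followed by $j+1$ gaps of length $\rho q$. Then

$$\frac{2\pi}{pq}=2j+(j+1)\rho\le4j\rho,\qquad kq\le\frac{4\pi}\rho.$$

In particular $q\le\pi/(2Kk)$.

One period contains the sites $0,q,\dots,2jq$ and $j$ further sites. Since $\dim W=2j+1$, some nonzero $f\in W$ vanishes at these further sites and at $0,q,\dots,(j-1)q$. By Lemma 3 it does not vanish on all of $X$, so we may normalize $\|f\|_X=1$. As $|f|$ is $2\pi/p$-periodic, $\max_{j\le s\le2j}|f(sq)|=1$. Lemma 3 gives

$$\|f\|_\phi\le C\rho^{1/4}L(2e\rho)^{2j}\le\rho^{m/2}L, \tag{7}$$

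where $C$ is absolute and $\rho_1$ is large.

Because $f$ vanishes at the first $j$ sites, we have the power series identity

$$\sum_{s=0}^jf((j+s)q)z^s\equiv(1-z)^{-j}\sum_{s=0}^j2^jD_q^jf(sq)z^s\pmod{z^{j+1}}.$$

The first $j+1$ coefficients of $(1-z)^{-j}$ add up to $\binom{2j}j\le4^j$. Hence $|D_q^jf(sq)|\ge8^{-j}$ for some $0\le s\le j$. Lemma 2 with $M=k\sqrt\rho$, together with (7), yields

$$8^{-j}\le6\sqrt t\,\rho^{1/4}\Big(\frac{2\pi}{\sqrt\rho}\Big)^jL.$$

Since $j\ge2$, this implies $L\ge\rho^{j/4}\ge\rho^{m/80}$ when $\rho_1$ is large, a contradiction.

(iii) We may assume that $L(\phi,2)<\infty$. Then (5) holds at all large peaks, with an $\eta$ that does not depend on $\rho$. Apply Lemma 3 with $t=m$.

Let $X$ be $2\pi/p$-periodic, with $m-1$ gaps of length $q$ starting at $0$, followed by one gap of length $\rho q$. Then $kq\le2\pi m/\rho$. For $\rho\ge4Km$, Lemma 3 shows that there is an $f\in W$ with the values $0,\dots,0,1$ at $0,q,\dots,(m-1)q$, and that

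$$\|f\|_\phi\le\eta^{-1}\sqrt{32K}\,\big(2\pi/(pq)\big)^{m-1}.$$

Here $\|f\|_X=1$ and $|D_q^{m-1}f(0)|=2^{1-m}$. For $R\ge1$ and $\rho\ge2mR$, Lemma 2 with $M=Rk$ gives

$$1\le3\sqrt{Rm}\,\Big(\frac{2\pi Rm}\rho\Big)^{m-1}\Lambda(X)+\frac{3\sqrt{32Km}\,(2\pi m)^{m-1}}{\eta\sqrt R}.$$

Fix $R$, independently of $\rho$ and $k$, so that the last term is at most $1/2$. Then $\Lambda(X)\ge c'\rho^{m-1}$ for all large $\rho$, where $c'>0$ depends only on $\phi$ and $m$. This proves Theorem 1. □

**Corollary 1.** *Let $\phi\in C^\infty$ be admissible. There are sets $X_\nu$, with $\Delta(X_\nu)\to0$ and mesh ratios tending to $1$, and a continuous $f$ such that $\sup_\nu\|I_{X_\nu}f\|=\infty$.*

**Proof.** By Theorem 1(i), $L(\phi,1+1/\nu)=\infty$ for every $\nu$. Choose $X_\nu$ of mesh ratio at most $1+1/\nu$ with $\Delta(X_\nu)\le1/\nu$ and $\Lambda(X_\nu)\ge\nu$. Then apply the uniform boundedness principle. □

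Instability persists in several variables.

**Corollary 2.** *Let $d\ge2$, and let $\Phi\in C^\infty(\mathbb T^d)$ be even in each variable and have positive Fourier coefficients. Then the Lebesgue constants of interpolation by translates of $\Phi$ are unbounded on a sequence of product sets whose gaps tend to zero. In each set, all gaps in all coordinate directions are comparable, with a constant depending only on $d$.*

**Proof.** Fix a large $m$, and let $|\cdot|$ be the maximum norm. There are arbitrarily large $\mathbf k$ for which the Fourier coefficients of $\Phi$ satisfy

$$\lambda_{\mathbf l}\le\lambda_{\mathbf k}(|\mathbf k|/|\mathbf l|)^{2m+d}\qquad(|\mathbf l|\ge|\mathbf k|).$$

After relabelling the coordinates, $\mathbf k=(k,\mathbf k')$ with $k=|\mathbf k|$. Define an admissible $\tilde\phi$ by

$$\tilde\lambda_l=\sum_{\mathbf l'\in\mathbf k'+2k\mathbb Z^{d-1}}\lambda_{(l,\mathbf l')}.$$

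Summation over dyadic shells gives $\tilde\lambda_l\le A_d\tilde\lambda_k(k/l)^{2m+1}$ for $l\ge k$, with $A_d$ depending only on $d$. So the maximum of $l^{2m}\tilde\lambda_l$ over $l\ge k$ is attained in $[k,A_dk]$, at an $m$-peak of $\tilde\phi$. Let $X$ be the set given by Proposition 1 for this peak and $\rho=2$.

The function

$$(2k)^{1-d}\sum_{\mathbf y\in G_{2k}^{d-1}}e^{i\mathbf k'\cdot\mathbf y}\,\Phi(x,\mathbf x'-\mathbf y)$$

equals $\tilde\phi(x)e^{i\mathbf k'\cdot\mathbf x'}$ for $\mathbf x'\in G_{2k}^{d-1}$. Hence the $\Phi$-interpolant of $f(x)e^{i\mathbf k'\cdot\mathbf x'}$ on $X\times G_{2k}^{d-1}$, restricted to $\mathbf x'=0$, is the $\tilde\phi$-interpolant of $f$ on $X$. The Lebesgue constant of the product set is therefore at least $e^{c_2m}$. Now let $m\to\infty$. □

## 3. Sharpness of the lower bounds

The extremal orders are attained by the admissible function

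$$\phi_m=1+\sum_{l\ne0}|l|^{-2m}e_l .$$

The upper bound belongs to standard spline theory, in the manner of de Boor [1] and Demko [3]. We include a proof to exhibit the dependence on both parameters.

Let $B_i$ be the B-splines of order $m$ on a finite knot sequence with $m$-fold end knots, normalized to sum to one. Let $h_i$ be the length of the support of $B_i$, and let $(a_{ij})$ be the inverse of the matrix $(\int B_iB_j)$. We use two published results.

* **(S1)** (Scherer and Shadrin [16]) The Gram matrix $\Gamma$ of the functions $(m/h_i)^{1/2}B_i$ has its spectrum in $[D^{-2},1]$, where $D=m2^m$.
* **(S2)** (Passenbrunner and Shadrin [10, Theorem 1.2]) There are $K_m>0$ and $0<\gamma_m<1$, depending only on $m$, such that $|a_{ij}|\le K_m\gamma_m^{|i-j|}/h$. Here $h$ is the largest knot interval in the convex hull of the supports of $B_i$ and $B_j$.

**Theorem 2.** *For $m\ge2$ and $\rho\ge1$,*

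$$L(\phi_m,\rho)\le\min\{(C\rho)^m,\ C_m\rho^{m-1}\},$$

*where $C$ is absolute and $C_m$ depends only on $m$. Consequently, uniformly for $m\ge m_0$ and $\rho\ge2$,*

$$\inf\big\{\log L(\phi,\rho):\ \phi\text{ admissible},\ \lambda_l=O(|l|^{-2m})\big\}\asymp m\log\rho .$$

*Moreover, the exponent $m-1$ in Theorem 1(iii) cannot be increased.*

**Proof.** Let $X$ have smallest gap $q$ and largest gap $\Delta\le\rho q$. Extend it periodically to an increasing sequence $(x_i)_{i\in\mathbb Z}$. Let $f$ be real with $\|f\|_X\le1$, and let $S$ be its periodic spline interpolant of degree $2m-1$ with knots $X$. The divided differences of the data satisfy

$$r!\,\big|[x_i,\dots,x_{i+r}]f\big|\le(2/q)^r. \tag{8}$$

Write $S^{(m)}=\sum_ic_iB_i$ on $[x_{-R},x_R]$. For a B-spline with simple knots, Peano's formula and (8) give

$$\Big|\int B_iS^{(m)}\Big|=(m-1)!\,\big|[x_{i+1},\dots,x_{i+m}]f-[x_i,\dots,x_{i+m-1}]f\big|\le2(2/q)^{m-1}.$$

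The corresponding integrals for the boundary B-splines are bounded independently of $R$. By (S2), their contribution to a fixed $c_i$ tends to zero as $R\to\infty$.

Let $h$ be the length of a knot interval in the support of $B_i$. By (S2), $h\sum_j|a_{ij}|$ is bounded in terms of $m$ alone.

For a second bound, expand $\Gamma^{-1}=\sum_{s\ge0}(I-\Gamma)^s$. The $s$th term has at most $2sm+1$ nonzero entries in each row, and by (S1) its spectral norm is at most $(1-D^{-2})^s$. So the absolute row sums of $\Gamma^{-1}$ are at most $2mD^4$. Since every $h_j\ge q$, it follows that $h\sum_j|a_{ij}|\le2m^2D^4\rho$.

Let $A$ be the smaller of these two bounds. We have shown that

$$\int_{x_\nu}^{x_{\nu+1}}|S^{(m)}|\le2A(2/q)^{m-1}\qquad\text{for every }\nu.$$

By (8), $|S^{(m-1)}|\le(2/q)^{m-1}$ at some point of each interval $[x_\nu,x_{\nu+m-1}]$. Hence

$$\|S^{(m-1)}\|\le(1+2mA)(2/q)^{m-1}.$$

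For $x\in[x_\nu,x_{\nu+1}]$, apply Newton's formula with the nodes $x_\nu,\dots,x_{\nu+m-2}$. Using (8) and $\prod_{s<r}|x-x_{\nu+s}|\le r!\Delta^r$, we find

$$|S(x)|\le\sum_{r=0}^{m-2}(2\rho)^r+\Delta^{m-1}\|S^{(m-1)}\|\le m(1+2A)(2\rho)^{m-1}.$$

This gives both required bounds for $S$.

It remains to compare $S$ with $I_Xf$. If $a$ is the mean of $S$, then $S-a$ is a network (1) with activation function $\phi_m$ and $\sum_jc_j=0$. Therefore

$$I_Xf=I_XS=S-a(1-I_X1).$$

The function $1-I_X1$ vanishes on $X$ and has $\phi_m$-norm at most $1$. By the reproducing property, its uniform norm is at most $(2\omega(\phi_m,\Delta))^{1/2}$, which tends to zero with $\Delta$. Since $|a|\le\|S\|$, the upper bound follows. The remaining assertions follow from this bound and Theorem 1. □

## 4. Jackson-type estimates for interpolating FNNs

We return to (2). That estimate forces the activation function to be smooth, while Theorem 1 shows that smoothness makes interpolation unstable.

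**Theorem 3.** *Let $\phi$ be admissible, and let $\theta>0$, $C>0$ and $\varepsilon_n\to0$.*

*(i) Suppose that, for all large $n$, every continuous $f$ admits a network $g$ with sites $G_n$ satisfying (2). Then $\phi\in C^\infty$.*

*(ii) For no $\rho>1$ does $g=I_Xf$ satisfy (2) for all continuous $f$, all large $n$, and all $n$-point sets $X$ of mesh ratio at most $\rho$.*

**Proof.** (i) Let $0\le b\le\theta n$. Applying (2) to $\cos bx$ and $\sin bx$ gives a network $g$ with $\|e_b-g\|\le2\varepsilon_n$. For a network with sites $G_n$, the sequence $\hat g(l)/\lambda_l$ is $n$-periodic. Thus, for large $n$,

$$\frac{\lambda_{b+n}}{\lambda_b}=\frac{|\hat g(b+n)|}{|\hat g(b)|}\le\frac{2\varepsilon_n}{1-2\varepsilon_n}.$$

For large $l$, take $b=\lfloor\theta l/(1+\theta)\rfloor$ and $n=l-b$. Then $\lambda_l/\lambda_b\to0$, while $l/b$ stays bounded. So for each $r$ we have $l^r\lambda_l\le b^r\lambda_b$ for all large $l$. By induction, $l^r\lambda_l$ is bounded, and hence $\phi\in C^\infty$.

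(ii) Such an estimate would imply $L(\phi,\rho)\le C+1$. By (i) it would also imply $\phi\in C^\infty$, contrary to Theorem 1(i). □

**Remark 1.** Part (i) shows that Theorem 3 of [9] cannot hold as printed unless $\phi\in C^\infty$. It rests on Theorem 1 of [9], which also needs correction. Indeed, $\sin nx$ vanishes on $G_n$, so its squared $\phi$-distance from the networks with sites $G_n$ is $1/(2\lambda_n)\to\infty$, while the bound stated there tends to zero. The proof in [9] uses $|\int h|$ where $\int|h|$ is needed. We have used none of these estimates.

The obstruction in Theorem 3(ii) disappears if the sites may be chosen. Bounded interpolatory operators of de la Vallée Poussin type are known when the kernel is allowed to change with the number of sites; see Szabados [17] and Chandrasekaran and Mhaskar [2]. Here a single activation function must serve for all $n$. We need the following form of the Carlson–Beurling inequality.

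**Lemma 4.** *Let $N\ge3$. Suppose that $a_l=0$ for $|l|\ge N$, and that $|a_l|\le A$ and $|a_{l+2}-a_l|\le A/N$ for all $l$. Then $g=N^{-1}\sum_la_le_l$ satisfies*

$$\sum_{y\in G_N}|g(x-y)|\le CA\qquad\text{for all }x,$$

*with an absolute constant $C$.*

**Proof.** A trigonometric polynomial $h$ of degree at most $N+1$ has at most three frequencies in each class modulo $N$. Hence $\sum_{y\in G_N}|h(x-y)|^2\le3N\|h\|_2^2$. Applying this to $g$ and to $N(1-e_2)g$ gives

$$\sum_{y\in G_N}\big(1+N^2\sin^2(x-y)\big)|g(x-y)|^2\le CA^2.$$

The sum $\sum_{y\in G_N}(1+N^2\sin^2(x-y))^{-1}$ is bounded by an absolute constant. The Cauchy–Schwarz inequality finishes the proof. □

**Theorem 4.** *Let $0<\theta<1/2$, and let $(\varepsilon_n)_{n\ge0}$ be any sequence of positive numbers. There is an admissible $\phi$, with $\lambda_l\le\varepsilon_{|l|}$ for all $l$, that has the following property. For every $n\ge n_0$, one of the two $n$-point sets $X=G_n$ and $X=G_{n+1}\setminus\{0\}$ satisfies*

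$$\|f-I_Xf\|\le CE_{\theta n}(f)+\varepsilon_n\|f\|\qquad\text{for all continuous }f.$$

*The constants $C$ and $n_0$ depend only on $\theta$. The function $\phi$ can be taken to be entire.*

**Proof.** The coefficients $\lambda_l$ will descend through a sequence of steep drops, placed at different frequencies for even and for odd $l$. By choosing the parity of the grid size, we keep the competition between aliased frequencies away from these drops. Constants in this proof depend only on $\theta$.

*Step 1: the activation function.* Fix a transcendental $\gamma>1$ with $\gamma^3\le\min\{2,1/(2\theta)\}$. For $c\in\{0,1\}$ and $y>0$ put

$$\tau_c(y)=\tfrac12(\log_\gamma y-c).$$

If $l\ne0$ has parity $c$, then $\tau_c(|l|)$ is not an integer. We call its integer part $j(l)\ge-1$ the *level* of $l$, and denote its fractional part by $s(l)$. Put $j(0)=-2$ and

$$\lambda_0=\delta_{-2},\qquad\lambda_l=\delta_{j(l)}\frac{1-s(l)}{s(l)}\quad(l\ne0),$$

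with positive numbers $\delta_j$ to be chosen.

Let $\zeta_N=N^{-2}\min\{1,\varepsilon_{N-1},\varepsilon_N\}$ for $N\ge1$, and let $\xi_l=2^{-|l|-1}\min_{N\le3|l|}\zeta_N$ for $l\ne0$. Then $\sum_{|l|\ge N/3}\xi_l\le\zeta_N$.

Each level is finite. We can therefore choose $\delta_{-2},\delta_{-1},\dots$ successively so small that $\lambda_l\le\min\{\varepsilon_{|l|},e^{-l^2}\}$ for all $l$, and

$$\lambda_l\le\xi_l\lambda_{l'}\qquad\text{whenever }j(l')<j(l). \tag{9}$$

The resulting $\phi$ is admissible and entire.

Fix a large $N$. Call $l$ *leading* if it has the least level in its class modulo $N$. If $l$ is not leading, its class contains an $l'$ of lower level. Then $|l'|<\gamma|l|$, and so $|l|\ge N/3$.

Let $\mu_l$ be the sum of the coefficients of $\phi$ over the class of $l$, and let $\tilde\mu_l$ be the sum over its leading members. Put $w_l=\lambda_l/\mu_l$. Put $\tilde w_l=\lambda_l/\tilde\mu_l$ for leading $l$, and $\tilde w_l=0$ otherwise. From (9),

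$$\tilde\mu_l\le\mu_l\le(1+\zeta_N)\tilde\mu_l,\qquad\sum_{l\in\mathbb Z}|w_l-\tilde w_l|\le2\zeta_N. \tag{10}$$

*Step 2: the choice of the grid.* For $c\in\{0,1\}$, let $c'\in\{0,1\}$ be the parity of $N-c$. On $(0,N)$ the function $\tau_c(y)$ increases and $\tau_{c'}(N-y)$ decreases. They meet at

$$y_c=\frac{\gamma^cN}{\gamma^c+\gamma^{c'}},\qquad\text{with common value}\quad t_c=\frac12\log_\gamma\frac N{\gamma^c+\gamma^{c'}}.$$

Call $N$ *good* if both $t_0$ and $t_1$ are at distance at least $1/20$ from $\mathbb Z$.

Put $v(N)=\frac12\log_\gamma(N/2)$. For even $N$ we have $t_c=v(N)-c/2$. For odd $N$ we have $t_c=v(N)-v_0$, where

$$v_0=\tfrac12\log_\gamma\tfrac{1+\gamma}2\in(\tfrac14,\tfrac13).$$

The sets $\frac12\mathbb Z$ and $v_0+\mathbb Z$ are at distance at least $1/6$, and $v(n+1)-v(n)\to0$. Hence, for every large $n$, at least one of $n$ and $n+1$ is good. Let $N\in\{n,n+1\}$ be good.

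*Step 3: interpolation on $G_N$.* Fix $c$, and put $J_c=\lfloor t_c\rfloor$. Let $\sigma(y)$ and $\sigma'(y)$ be the functions

$$\tau_c(y)-J_c\qquad\text{and}\qquad\tau_{c'}(N-y)-J_c,$$

truncated to the range $[0,1]$. At every $y$, one of them is at least $t_c-J_c$ and the other is at most $t_c-J_c$. Therefore

$$Q=(1-\sigma)\sigma'+\sigma(1-\sigma')\ge\max\{\sigma,\sigma'\}\big(1-\min\{\sigma,\sigma'\}\big)\ge\tfrac1{400}.$$

Both $y_c$ and $N-y_c$ are at least $N/(2\gamma)$. So $\sigma(y)=0$ for $y\le N/(2\gamma^3)$, and $\sigma'(y)=0$ for $N-y\le N/(2\gamma^3)$. It follows that $\sigma$ and $\sigma'$ are $C/N$-Lipschitz. Hence the functions

$$F_c=\frac{(1-\sigma)\sigma'}Q,\qquad R_c=\frac{\sigma\sigma'}Q$$

are bounded by $C$ and are $C/N$-Lipschitz. Moreover, $F_c=1$ on $(0,\theta N]$, $F_c=0$ on $[N-\theta N,N)$, and $R_c=0$ on both intervals.

Let $0<b<N$ have parity $c$. At least one of $b$ and $b-N$ has level at most $J_c$. Every other member $l$ of their class has $|l|\ge N$, and hence has level greater than $J_c$, because $\gamma^3\le2$. The definition of the coefficients now gives

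$$\tilde w_b=F_c(b),\qquad R_c(b)=\begin{cases}\delta_{J_c}/\tilde\mu_b,&\text{if the leading level of the class is }J_c,\\0,&\text{if it is lower.}\end{cases} \tag{11}$$

Indeed, if both $b$ and $b-N$ have level $J_c$, then $\tilde\mu_b=\delta_{J_c}\big(\frac{1-\sigma}\sigma+\frac{1-\sigma'}{\sigma'}\big)$. In the other cases exactly one of them is leading, and the formulas follow by setting $\sigma$ or $\sigma'$ equal to $0$ or $1$.

The sequence $\tilde w_l$ is even, equals $1$ at $l=0$, and vanishes for $|l|\ge N$. By (11), it satisfies the hypotheses of Lemma 4 with $A\le C$.

The fundamental function of $I_{G_N}$ at the site $0$, and the interpolant of $e_b$, are given by the familiar formulas (see [5])

$$\chi=\frac1N\sum_lw_le_l,\qquad I_{G_N}e_b=\sum_{l\in b+N\mathbb Z}w_le_l.$$

Lemma 4 and (10) therefore show that

$$\Lambda(G_N)\le C,\qquad\|T-I_{G_N}T\|\le2\zeta_N\|T\| \tag{12}$$

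for every trigonometric polynomial $T$ of degree at most $\theta N$.

*Step 4: removal of one site.* Let $J=\max\{J_0,J_1\}$ and $r_b=\delta_J/\mu_b$. For $0<b<N$ of parity $c$, put $\tilde r_b=R_c(b)$ if $J_c=J$. Put $\tilde r_b=0$ for all other integers $b$. We claim that

$$|r_b-\tilde r_b|\le C\zeta_N\qquad(0\le b<N). \tag{13}$$

If the leading level of the class of $b$ is $J$, this follows from (10) and (11).

Otherwise $\tilde r_b=0$, and the class contains an $l'$ of level less than $J$. Choose $c$ with $J_c=J$, and let $l$ be an integer of parity $c$ nearest to $y_c$. For large $N$ it has level $J$, with $l\ge N/3$ and $\lambda_l\ge\delta_J/40$. By (9), $r_b\le40\lambda_l/\lambda_{l'}\le40\zeta_N$. This proves (13).

For the same $c$ we have $R_c(y_c)\ge1/40$. Since $R_c$ is nonnegative and $C/N$-Lipschitz, $\sum_b\tilde r_b\ge N/C$. Set

$$a=\frac1N\sum_{b=0}^{N-1}r_be_b,\qquad\alpha(f)=\sum_{y\in G_N}a(-y)f(y).$$

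By (13) and Lemma 4, applied to $(\tilde r_b)$, we have for large $N$

$$a(0)\ge1/C,\qquad|\alpha(f)|\le C\|f\|.$$

Also $\alpha(e_b)=r_b$. By (13), this is at most $C\zeta_N$ when $|b|\le\theta N$.

The coefficient of the neuron $\phi(\cdot-0)$ in $I_{G_N}e_b$ is $1/(N\mu_b)$. By linearity, its coefficient in $I_{G_N}f$ is $\alpha(f)/(N\delta_J)$. Since $\alpha(\chi)=a(0)$, the interpolant on $X=G_N\setminus\{0\}$ is

$$I_Xf=I_{G_N}f-\frac{\alpha(f)}{a(0)}\,\chi.$$

Together with (12), this gives

$$\Lambda(X)\le C,\qquad\|T-I_XT\|\le CN\zeta_N\|T\| \tag{14}$$

for every trigonometric polynomial $T$ of degree at most $\theta N$.

*Step 5: conclusion.* Take $X=G_n$ if $N=n$, and $X=G_{n+1}\setminus\{0\}$ if $N=n+1$. In both cases (14) holds. Let $T$ be a best approximation to $f$ of degree at most $\theta n$, so that $\|T\|\le2\|f\|$. Then

$$\|f-I_Xf\|\le(1+C)E_{\theta n}(f)+2CN\zeta_N\|f\|.$$

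For large $n$ we have $2CN\zeta_N\le\varepsilon_n$. This proves Theorem 4. □

**Remark 2.** The range $\theta<1/2$ is optimal. For even $n$ and any $n$-point set $X$, the product $\prod_j\sin\frac{x-x_j}2$ is a trigonometric polynomial of degree $n/2$ whose interpolant is zero. So no interpolating network satisfies (2) with $\theta=1/2$ and $\varepsilon_n<1$.

**Remark 3.** If $\varepsilon_n\to0$, the interpolants in Theorem 4 converge uniformly for every continuous $f$, with exactly $n$ sites at the $n$th stage. Thus Corollary 1 cannot be strengthened to divergence for every choice of sites. We have not determined the best constant $c$ in Theorem 1(ii), and the lower bound that we obtain for the limit inferior in Theorem 1(iii) depends on $\phi$.
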